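\documentclass[conference]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ord}{ord}

\begin{document}

\title{LDPC Codes over GF($q$), $q$ a Square, within $O(1/\sqrt{q})$ of the Singleton Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The known lower bounds on the minimum distance of LDPC codes over $GF(q)$ stop at the Gilbert--Varshamov bound, whose gap to the Singleton bound is of order $1/\log q$. For square $q$ and fixed relative distance $\delta$ we construct arbitrarily long codes with bounded row and column weights and rate at least $1-\delta-(2-\delta+o(1))/\sqrt{q}$, where $o(1)\to0$ as $q\to\infty$. This gap is asymptotically less than twice that of the Tsfasman--Vl\u{a}du\c{t}--Zink bound. The new bound exceeds the Gilbert--Varshamov bound on an interval of distances for every square $q\geq256$. If puncturing is allowed, the Tsfasman--Vl\u{a}du\c{t}--Zink bound itself is attained for every square $q$. The weights are large constants, which we do not estimate.
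\end{abstract}

\section{Introduction}
This paper is about the largest rate that an LDPC code \cite{G,T} over $\F_q$ can have at a given relative minimum distance $\delta$. We use the term LDPC in the strict sense: the field is fixed, the length grows, and the row and column weights of the parity-check matrices stay bounded. Let $R_{LDPC}(q,\delta)$ be the supremum of the rates of such families with relative distance at least $\delta$, the bound on the weights being arbitrary.

Upper bounds for a given row weight were obtained in \cite{BHL,IS,SY} for $q=2$ and by Frolov \cite{F} for all $q$. Frolov found that at high rates his bound falls below the Gilbert--Varshamov (GV) bound $R_{GV}(q,\delta)=1-h_q(\delta)$, where $h_q$ is the $q$-ary entropy function. He also observed that the range of such rates shrinks as $q$ increases. The lower bounds \cite{G,FZ,MRRSW} come from random ensembles and tend to the GV bound as the weights grow. Punctured LDPC codes are known to reach the same bound \cite{HA}.

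For square $q\geq49$ unrestricted codes can do better. Algebraic geometry (AG) codes attain the Tsfasman--Vl\u{a}du\c{t}--Zink (TVZ) bound \cite{TVZ,I}
\[
R_{TVZ}(q,\delta)=1-\delta-\frac{1}{\sqrt{q}-1}.
\]
Some AG codes above the GV bound have fast encoders \cite{NW,CG}, but we know of no published LDPC family above it.

We prove two results. First, for every square $q$ the TVZ bound is attained by punctured LDPC codes (Theorem~\ref{th:punct}). Second, we remove the puncturing at a small cost in rate (Theorem~\ref{th:main}). This is the main result. For fixed $\delta\in(0,1)$ and square $q\to\infty$ it gives
\begin{equation}\label{eq:asym}
R_{LDPC}(q,\delta)\geq 1-\delta-\frac{2-\delta+o(1)}{\sqrt{q}},
\end{equation}
whereas the GV bound loses $\Theta(1/\log q)$. Finally, we check that the new bound exceeds the GV bound on an interval of distances for every square $q\geq256$.

The idea is to map a Shimura curve, which provides the distance, to a Shimura surface that contains many lines, which provide the checks. The lines were described in \cite{BG,TX}, and the curves are analogues of those of Hirzebruch and Zagier \cite{HZ}. Voloch and Zarzar \cite{VZ} noticed that curves on a surface give sparse checks for codes on it. Maeda \cite{M} used the supersingular lines of Siegel modular threefolds to obtain good locally recoverable codes. Tanner codes whose rate exceeds the counting bound for algebraic reasons appear in \cite{KT}. The new point here is that local checks suffice to define a large subcode of an AG code on an optimal curve.

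\section{Shimura surfaces}
This section contains all the arithmetic geometry that we need. Later sections use only the statement of Proposition~\ref{prop:geom}.

Throughout, $q=r^2$ and $r=p^f$ with $p$ prime. The sign $\equiv$ denotes numerical equivalence, and classes are written additively. Points are geometric points unless they are called rational. A pullback to a cover keeps the name of the original object.

\begin{proposition}\label{prop:geom}
For every $v_0$ there is a smooth projective geometrically connected surface $\Sigma$ over $\F_q$, with line bundles $\omega_1,\omega_2$ and divisors $Z_1,Z_2$, such that the following holds.
\begin{itemize}
\item[(a)] Each $Z_i$ is a disjoint union of $v\geq v_0$ copies of $\mathbb{P}^1_{\F_q}$, called \emph{lines}. Every line meets the other family transversally in $q+1$ rational points, called \emph{nodes}, which lie on distinct lines of that family. The divisor $\Lambda=Z_1+Z_2\equiv(r-1)(\omega_1+\omega_2)$ is ample, and
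\[
K_\Sigma\equiv2\omega_1+2\omega_2,\quad \omega_i^2=0,\quad \omega_1\omega_2=\chi(\cO_\Sigma)=v.
\]
A line $\ell$ has $\ell^2=-2r$. The degree $\omega_2\cdot\ell$ is $-1$ if $\ell\subset Z_1$ and $r$ if $\ell\subset Z_2$.
\end{itemize}
For this $\Sigma$ and every $\eps>0$ there are smooth projective geometrically connected curves $Y$ over $\F_q$, of arbitrarily large genus $\gamma+1$, with unramified morphisms $\varphi:Y\to\Sigma$ such that:
\begin{itemize}
\item[(b)] $\deg\varphi^*\omega_i=\gamma$, and $\varphi^*Z_1=\varphi^*Z_2=P$ is a sum of $N=(r-1)\gamma$ distinct rational points.
\item[(c)] Put $\kappa=N/((q+1)v)$. Every node has between $(1-\eps)\kappa$ and $(1+\eps)\kappa$ preimages. Every other point of $\Sigma$ has at most $\eps\kappa$ preimages.
\item[(d)] There are finite \'etale covers $\Sigma'\to\Sigma$ of arbitrarily large degree in which all nodes split into rational points and for which $Y'=Y\times_\Sigma\Sigma'$ is geometrically connected.
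\end{itemize}
\end{proposition}

\begin{IEEEproof}
Steps 1--4 collect known facts (compare \cite{BG,TX}). Step 5 proves (c).

\textit{Step 1: moduli spaces.} Take totally real fields $F_0\subset F$ of degrees $f$ and $2f$ with $p$ inert in $F$. Let $k=\Q(\varpi)$, where $\varpi^2-\varpi+p=0$, so that $p=\varpi\bar\varpi$ splits in $k$. Let $B$ be a quaternion algebra over $F_0$ that is split at $p$ and at exactly one real place, and is ramified at some finite place that splits completely in $Fk$. Then $D=B\otimes_\Q k$ and $D\otimes_{F_0}F$ are division algebras.

We use the unitary PEL datum on the $D$-module $D$ from \cite[\S6]{D}, \cite[\S2]{C}, chosen unramified at $p$, and its extension of scalars from $F_0$ to $F$. Let $G\subset G_F$ be their groups. The derived groups are the norm one groups of $B$ and $B\otimes_{F_0}F$. At the complex embeddings that extend a fixed embedding of $k$, the signature is $(1,1)$ over the split real place and $(0,2)$ elsewhere.

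By \cite[\S5]{K}, at small enough level prime to $p$ the two moduli spaces of abelian schemes $A$ with these structures have smooth projective models at $p$. Their special fibers over $\F_q$ are a curve and a surface. The functor $A\mapsto A\otimes_{\cO_{F_0}}\cO_F$ maps the first to the second. The geometric components are the same as in characteristic zero. They are indexed by a class group of the torus $G/G^{\rm der}$ (or $G_F/G_F^{\rm der}$), which depends only on the image of the level in that torus \cite[\S2]{D}.

\textit{Step 2: lines.} Consider a component of the surface. We have $A[\varpi^\infty]=\cX^2$, and $A[\bar\varpi^\infty]$ is its dual. After exchanging $\varpi$ and $\bar\varpi$ if necessary, the $p$-divisible group $\cX$ has height $4f$ and dimension $2$. Under $\cO_F$ its de Rham cohomology splits into $2f$ bundles of rank two, which Frobenius permutes cyclically. The Hodge subbundle has rank one in two of them, $\omega_1\subset\cH_1$ and $\omega_2\subset\cH_2$, which are $f$ steps apart. In the others it is zero.

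Let $\{i,i'\}=\{1,2\}$. The $f$-th power of Frobenius $\cH_{i'}^{(r)}\to\cH_i$ has kernel $\omega_{i'}^{(r)}$. Its image is a line subbundle $\cN_i\cong(\cH_{i'}/\omega_{i'})^{r}$, horizontal for the Gauss--Manin connection. Verschiebung gives $\cH_i/\cN_i\cong\omega_{i'}^{r}$. Thus $\det\cH_i\cong(\det\cH_{i'})^r$, so both determinants are torsion. Let $Z_i$ be the zero locus of the Hasse invariant $h_i:\cN_i\to\cH_i/\omega_i$. Then
\begin{equation}\label{eq:hasse}
Z_i\equiv r\omega_{i'}-\omega_i,\qquad (\omega_i+r\omega_{i'})|_{Z_i}\equiv0.
\end{equation}
By Grothendieck--Messing theory the Kodaira--Spencer map
\[
\textstyle\bigoplus_i\mathcal{H}om(\cH_i/\omega_i,\omega_i)\to\Omega^1
\]
is an isomorphism. As $\cN_i$ is horizontal, $dh_i$ at a point of $Z_i$ is, up to sign, the $i$-th component of this map. So $Z_1$ and $Z_2$ are smooth and transversal. The determinant of the Hodge bundle of $A$ is ample \cite[Thm.~7.2.4.1]{L}, and its class is $4(\omega_1+\omega_2)$.

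From (\ref{eq:hasse}) we get $\omega_i^2=q\omega_{i'}^2$ for both $i$, hence $\omega_i^2=0$. Put $v=\omega_1\omega_2$. Then $K^2=8v$ and $c_2=4v$, so $\chi(\cO)=v$. Let $\ell$ be a component of $Z_1$. Ampleness and (\ref{eq:hasse}) give $\omega_2\cdot\ell<0$, and adjunction gives $2g(\ell)-2=2\omega_2\cdot\ell$. Hence $\ell$ has genus zero, $\omega_2\cdot\ell=-1$ and $\omega_1\cdot\ell=r$. It follows that $\ell^2=-2r$, $Z_2\cdot\ell=q+1$, and $Z_1$ has $-\omega_2\cdot Z_1=v$ components. The case of $Z_2$ is symmetric.

On the curve there is a single triple $(\cH,\omega,h)$, and it is the pullback of both $(\cH_i,\omega_i,h_i)$, compatibly with the connections. So the map to the surface is unramified. On a component with $\deg\omega=\gamma$ the genus is $\gamma+1$, and $h$ has $(r-1)\gamma$ simple zeros.

\textit{Step 3: rational points.} At a node, or at a zero of $h$, the $2f$-th power of Frobenius on the Dieudonn\'e module of $\cX$ is divisible by $p$. Comparing colengths shows that it is $p$ times a bijection. For the dual group it is then $p^{2f-1}$ times a bijection. So the Frobenius isogeny $A\to A^{(q)}$ is an isomorphism composed with $\alpha=\varpi\bar\varpi^{2f-1}$. This isomorphism respects the polarizations because $\alpha\bar\alpha=q$.

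Therefore the $q$-Frobenius acts on all these points as multiplication of the level structure by the central element $\alpha$. At each level this is an automorphism of finite order. It does not change $A$, and it commutes with all the maps that we use. We twist the $\F_q$-structures by it. After that the nodes and the zeros of $h$ are rational at every level. The lines and the geometric components contain such points, so they are defined over $\F_q$.

\textit{Step 4: the level.} The isocrystal of $\cX$ has one slope on $\Lambda$ and two different slopes outside $\Lambda$. So $\Lambda$ is the basic locus, and it is uniformized by an inner form $I$ of $G_F$ \cite[Thm.~6.30]{RZ}. (The Hasse principle holds for $G_F$ by \cite[\S7]{K}. The datum at $p$ is of EL type, so $p=2$ is not exceptional.) The group $I$ is compact modulo center at infinity and agrees with $G_F$ at all finite places.

In this uniformization a Dieudonn\'e lattice is a pair of neighboring lattices in a plane. It lies on a line when one of the two is rational over $F\otimes\Q_p$, and it is a node when both are. Thus lines and nodes come from the vertices and edges of the Bruhat--Tits tree of $GL_2(F\otimes\Q_p)$. The nodes of all components form the set $I(\Q)\backslash I(\mathbb{A}_{\rm fin})/\mathrm{K}$, where the level $\mathrm{K}$ is Iwahori at $p$.

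Fix a small level and add full level structure at a large prime $\nu$. Let $Y_0$ be a component of the curve, and let $\varphi_0:Y_0\to\Sigma$ be its map to a component of the surface. By strong approximation, $Y_0$ and $\Sigma$ have degrees of order $\nu^{3f}$ and $\nu^{6f}$ over the fixed level. So for large $\nu$ we have $v\geq v_0$, and the curve $\Gamma_0=\varphi_0(Y_0)$ misses some node.

At the fixed level the graph of lines and nodes is a quotient of the tree by a discrete cocompact group. Modulo scalars, only finitely many conjugacy classes of this group move some vertex by at most $2$. For large $\nu$ the nontrivial ones are not scalar modulo $\nu$. Then the graph of $\Sigma$ has no multiple edges, and (a) is proved.

\textit{Step 5: spreading the curve.} Let $\lambda$ be a prime that splits completely in $Fk$, at which the data are unramified and the level is maximal. Choose a factor $GL_2(\Q_\lambda)$ of $G(\Q_\lambda)$ and \emph{one} of the two factors of $G_F(\Q_\lambda)$ above it. This factor acts on the span of a rank two summand $M_x$ of the Tate module of $A_x$. The lattices $M$ of the same volume as $M_x$ are the even vertices of a $(\lambda+1)$-regular tree. Each of them gives an isogenous point $x(M)\in\Sigma$. We call the set of these points the orbit of $x$. It is one side of a connected $(\lambda+1)$-regular bipartite graph, the quotient of the tree by a freely acting group $\Theta_x$ of quasi-isogenies of $A_x$.

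\emph{The nodes of $\Sigma$ form one orbit.} Indeed, by strong approximation for $I^{\rm der}$, the orbits in $I(\Q)\backslash I(\mathbb{A}_{\rm fin})/\mathrm{K}$ are indexed by the same class group as the components. Every component contains a node, so it contains exactly one orbit of nodes.

\emph{The orbit of a point $x\notin\Lambda$ is infinite.} The two slopes are different, so the endomorphisms of $A_x$ that commute with $D\otimes_{F_0}F$ form a commutative algebra. Hence $\Theta_x$ is commutative, and a commutative subgroup of $GL_2(\Q_\lambda)$ has infinitely many orbits on the tree.

Let $(\mathsf{T}_s\psi)(x)$ be the average of $\psi(x(M))$ over the $d_s=(\lambda+1)\lambda^{2s-1}$ lattices at distance $2s$ from $M_x$. This operator is a polynomial in the adjacency operator of the graph. Its value at a point $a$ of the spectrum is the spherical function at radius $2s$. That value is bounded by $1$ and tends to $0$ unless $a=\pm(\lambda+1)$ \cite[Ch.~II]{FN}. So, for a finitely supported $\psi$ on an orbit, $\mathsf{T}_s\psi$ converges in $L^2$, and hence uniformly. The limit is the mean of $\psi$ if the orbit is finite, and $0$ otherwise.

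Let $Y_s$ be the curve of pairs $(y,M)$ with $y\in Y_0$ and $M$ at distance $2s$ from $M_{\varphi_0(y)}$. Put $\varphi_s(y,M)=\varphi_0(y)(M)$. The curve $Y_s$ is the cover of $Y_0$ that classifies cyclic subgroups of order $\lambda^{2s}$ in the chosen factor. It is geometrically connected by Step 1. Hecke correspondences prime to $p$ are \'etale and preserve $\omega_i$ and $h_i$. So $\varphi_s$ is unramified and satisfies (b). With $\psi(x)=|\varphi_0^{-1}(x)|$ we have
\[
|\varphi_s^{-1}(x)|=d_s\,(\mathsf{T}_s\psi)(x).
\]
The ratio $\kappa/d_s$ is the mean of $\psi$ over the nodes, so (c) holds at the nodes for large $s$. It remains to show that $\mathsf{T}_s\psi\to0$ uniformly on all other points.

For $i\geq1$ the irreducible curve $\varphi_i(Y_i)$ differs from $\Gamma_0$. Otherwise $\Gamma_0$ would be stable under steps of length $2i$. Two such steps can produce any step of length $2$, so $\Gamma_0$ would contain every node. Fix $j$, and let $X_j$ be the set of points of $\Gamma_0$, other than nodes, that lie on some $\varphi_i(Y_i)$ with $1\leq i\leq j$. This set is finite. It is disjoint from $\Lambda$, because $\Gamma_0$ meets $\Lambda$ only at nodes.

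Suppose that $x$ is not a node and that $2s>j$. Divide the sphere of radius $2s$ around $M_x$ into groups of $\lambda^j$ vertices with a common ancestor $j$ steps above. If two or more vertices of a group give points of $\Gamma_0$, then all these points are in $X_j$. Therefore
\[
(\mathsf{T}_s\psi)(x)\leq\bigl(\lambda^{-j}+(\mathsf{T}_s\mathbf{1}_{X_j})(x)\bigr)\max\psi .
\]
The second term tends to $0$ uniformly as $s\to\infty$, and $j$ is arbitrary. So $Y=Y_s$ satisfies (c) for all large $s$.

\textit{Step 6: covers.} Take another prime $\lambda'$ of the same kind. Let $\Sigma'$ classify cyclic subgroups of order a power of $\lambda'$ in one factor. The nodes split by Step 3. The curve $Y'$ classifies the same subgroups over $Y$, so it is geometrically connected by Step 1.
\end{IEEEproof}

From now on $\Sigma'$ is a cover from (d), and $P'$ is the set of the $N'$ points of $Y'$ above $P$. These points are rational, and $Y'$ has genus $1+N'/(r-1)$. The word \emph{bounded} means bounded independently of $\Sigma'$.

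\section{Punctured LDPC codes}
Here we describe the sections of a vector bundle on $\Sigma'$ by a sparse linear system and apply this to AG codes on $Y'$. The first lemma is a uniform form of a classical vanishing theorem. The Frobenius argument goes back to \cite{Mu}.

\begin{lemma}\label{lem:van}
For every vector bundle $\cV$ on $\Sigma$ there is $j_0$ such that $H^i(\Sigma',\cV(-j\Lambda))=0$ for $i=0,1$, all $j\geq j_0$ and all $\Sigma'$.
\end{lemma}
\begin{IEEEproof}
As $\Lambda$ is ample, $\cV$ embeds in a sum of copies of some $\cO(a\Lambda)$ with locally free quotient. This proves the claim on $H^0$ for every bundle. Applied to the quotient, it reduces the claim on $H^1$ to the case $\cV=\cO$.

Consider the exact sequence $0\to\cO\to \mathrm{Fr}_*\cO\to \mathrm{Fr}_*\Omega^1$. It shows that Frobenius embeds $H^1(\Sigma',\cO(-j\Lambda))$ in $H^1(\Sigma',\cO(-pj\Lambda))$ whenever $H^0(\Sigma',\Omega^1(-pj\Lambda))=0$. Since $\Omega^1_{\Sigma'}$ is a pullback, this condition holds for all $j$ above a threshold that does not depend on $\Sigma'$. Iterating, we embed our group in $H^1(\Sigma',\cO(-p^ej\Lambda))$. The latter is zero for large $e$ by Serre duality and Serre vanishing.
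\end{IEEEproof}

\begin{lemma}\label{lem:sparse}
Fix $\cV$ and $j\geq j_0$. Restriction identifies $H^0(\Sigma',\cV)$ with the space of families $\sigma_\ell\in H^0(j\ell,\cV)$, indexed by the lines of $\Sigma'$, such that
\begin{equation}\label{eq:glue}
\sigma_\ell=\sigma_{\ell'}\ \text{ on } j\ell\cap j\ell'\ \text{ whenever $\ell$ meets $\ell'$}.
\end{equation}
In coordinates this is a linear system with $O(N')$ unknowns and bounded row and column weights.
\end{lemma}
\begin{IEEEproof}
By Lemma~\ref{lem:van}, $H^0(\Sigma',\cV)=H^0(j\Lambda,\cV)$. The first claim follows from the exact sequence
\[
0\to\cO_{j\Lambda}\to\cO_{jZ_1}\oplus\cO_{jZ_2}\to\cO_{jZ_1\cap jZ_2}\to0.
\]
A line of $\Sigma$ is geometrically simply connected and contains a split point. So the cover is trivial over it and over all its thickenings. Hence the spaces and maps in (\ref{eq:glue}) are copies of the finitely many that occur on $\Sigma$. Each line takes part in $q+1$ conditions.
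\end{IEEEproof}

The following construction links the surface to the curve. Let $U$ be a line bundle on $Y$, and suppose that $m$ of its sections generate the sheaf $\varphi_*U$. This sheaf has depth one, so the kernel $\cG$ in
\begin{equation}\label{eq:G}
0\to\cG\to\cO_\Sigma^m\to\varphi_*U\to0
\end{equation}
is a vector bundle. Dualize (\ref{eq:G}) and tensor it with a line bundle $\cL$. Duality for the finite map $\varphi$ gives
\begin{equation}\label{eq:V}
0\to\cL^{\oplus m}\to\cV\to\varphi_*E\to0,
\end{equation}
where
\begin{equation}\label{eq:E}
\cV=\cG^\vee\otimes\cL,\quad E=K_Y\otimes U^{-1}\otimes\varphi^*(\cL\otimes K_\Sigma^{-1}).
\end{equation}
Both sequences stay exact on $\Sigma'$. They also stay exact on every line, since no line contains $\varphi(Y)$.

\begin{theorem}\label{th:punct}
For every square $q$ there is $w$ with the following property. For every $\delta\in(0,1)$ there are linear codes over $\F_q$ of arbitrarily large length $N'$, relative distance at least $\delta$ and rate at least $R_{TVZ}(q,\delta)-1/N'$. Each of them is obtained by puncturing a code of length at most $wN'$ whose parity-check matrix has row and column weights at most $w$.
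\end{theorem}
\begin{IEEEproof}
Fix $\Sigma$, $Y$ and a line bundle $E$ of degree $N$ on $Y$. For large $a$ put $\cL=K_\Sigma(a\Lambda)$ and $U=K_Y\otimes E^{-1}\otimes\varphi^*\cO(a\Lambda)$. Then $\varphi_*U$ is generated by its sections, and we obtain (\ref{eq:V}). By Serre duality and Lemma~\ref{lem:van}, $H^1(\Sigma',\cL)=0$. So $H^0(\Sigma',\cV)$ maps onto $H^0(Y',E)$.

Choose $Q\subset P'$ with $|Q|=\lceil\delta N'\rceil$. Let $\mathcal{C}$ be the AG code formed by the values on $P'$ of the sections of $E(-Q)$. Its distance is at least $|Q|$. By the Riemann--Roch theorem its dimension is at least $N'-|Q|-N'/(r-1)$.

Apply Lemma~\ref{lem:sparse} with $j\geq2$. Let $y\in P'$ map to the line $\ell\subset Z_1$. As $\varphi^*(2Z_1)=2P$, the first two Taylor coefficients at $y$ of the image of $\sigma$ in $H^0(Y',E)$ are linear forms in $\sigma_\ell$. Introduce a new unknown $x_y$. If $y\notin Q$, equate it to the constant coefficient. If $y\in Q$, equate it to the linear coefficient and require the constant one to vanish. These equations and (\ref{eq:glue}) have bounded weights, uniformly in $Q$. Deleting all coordinates other than the $x_y$ leaves exactly $\mathcal{C}$.
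\end{IEEEproof}

\section{LDPC codes without puncturing}
We now eliminate the unknowns $\sigma_\ell$. To do so we choose $\cV$ in such a way that each $\sigma_\ell$ is determined by a bounded number of code symbols. This requires $\cG^\vee$ to have small degrees on all lines, while the loss in rate is proportional to its rank $m$. The next lemma balances the two.

\begin{lemma}\label{lem:bundle}
Fix $\Sigma$, $\eps\in(0,1)$ and an integer $b$ with $1\leq b\leq q-1$. Let $Y$ be a curve from Proposition~\ref{prop:geom} of sufficiently large genus, and let
\begin{equation}\label{eq:degU}
2\gamma+1+2N/v\leq\deg U\leq2N.
\end{equation}
Then there is a sequence (\ref{eq:G}) with
\[
m\leq(1+5\eps)\frac{N}{bv}
\]
such that on every line $\cG^\vee$ is a sum of line bundles of degree at most $b$.
\end{lemma}
\begin{IEEEproof}
All asymptotic notation refers to $\kappa\to\infty$. Note that $N/v=(q+1)\kappa$. By (\ref{eq:degU}), any $2N/v$ points impose independent conditions on the sections of $U$. As $\varphi$ is unramified, the fiber of $\varphi_*U$ at $x$ is the sum of the fibers of $U$ at the preimages of $x$. So $H^0(Y,U)$ generates $\varphi_*U$.

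Let $\Gamma=\varphi(Y)$. By (c), the generic rank $e$ of $\varphi_*U$ on $\Gamma$ is at most $\eps\kappa$. Choose $e$ sections that form a basis at the generic point. The cokernel of $\cO_\Gamma^e\to\varphi_*U$ has length
\[
\chi(U)+e(\Gamma^2+K_\Sigma\cdot\Gamma)/2=O(\kappa^3),
\]
because $\Gamma\cdot(\omega_1+\omega_2)\leq2\gamma$ and $\Gamma^2=O(\kappa^2)$ by the Hodge index theorem. Add to them
\[
m_0=\lceil(1+3\eps)(q+1)\kappa/b\rceil
\]
independent uniformly random sections. The total $m=e+m_0$ satisfies the stated bound.

Consider one of the $O(\kappa^3)$ points where the first $e$ sections do not generate. The fiber there has dimension at most $(1+\eps)\kappa$. Until it is spanned, each random section raises the rank with probability at least $1-1/q$. Since $m_0(1-1/q)\geq(1+3\eps)\kappa$, the Chernoff bound gives failure probability $\exp(-\Omega(\kappa))$. So the sections generate everywhere with probability $1-o(1)$.

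Now fix a line $\ell$, and let $P_\ell$ be its preimage in $Y$. The required splitting means that $H^1(\ell,\cG|_\ell(b-1))=0$. By (\ref{eq:G}) it is enough that the random sections give a surjection
\[
H^0(\ell,\cO(b-1))^{m_0}\to\F_q^{P_\ell}.
\]
The row of this map at $y\in P_\ell$ is $\mathbf{u}_y\otimes\mathbf{e}_{\varphi(y)}$. Here the vectors $\mathbf{u}_y\in\F_q^{m_0}$ are independent and uniform, as $|P_\ell|\leq2N/v$. The vector $\mathbf{e}_z\in\F_q^b$ is evaluation at the node $z$, and any $b$ of these are linearly independent.

Fix a linear combination of the rows whose nonzero coefficients involve exactly $t\geq1$ nodes. It has the form $\sum_z\mathbf{a}_z\otimes\mathbf{e}_z$ with $t$ independent uniform vectors $\mathbf{a}_z$. So it vanishes with probability $q^{-m_0\min(t,b)}$. We have $\min(t,b)\geq tb/(q+1)$. Hence the rows are dependent with probability at most
\[
\sum_{t=1}^{q+1}\binom{q+1}{t}q^{(1+\eps)\kappa t-(1+3\eps)\kappa t}=o(1).
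\]
A union bound over the $2v$ lines finishes the proof.
\end{IEEEproof}

We can now state and prove the main result.

\begin{theorem}\label{th:main}
Let $q=r^2$, let $n$ be an integer with $4\leq n\leq r-2$, and let
\begin{equation}\label{eq:delta}
0<1-\delta<\frac{n-3}{r-1}+\frac{n}{q+1}.
\end{equation}
Then
\[
R_{LDPC}(q,\delta)\geq R_{TVZ}(q,\delta)-\theta(q,n),
\]
where
\[
\theta(q,n)=\frac{1}{r-n-1}\left(\frac{n(r-n+1)}{q+1}+\frac1r\sqrt{\frac{n}{2\pi}}\right).
\]
\end{theorem}
\begin{IEEEproof}
Put $b=r(r-n-1)$ and $\beta=n/(q+1)$. We choose first a small $\eps$, then a surface $\Sigma$ with large $v$, and then a curve $Y$ of large genus. All of these stay fixed while $\Sigma'$ varies.

\textit{The line bundle.} Let $\Delta$ be a sum of distinct lines of $Z_2$, and put $\cL=\omega_2^{n+1}(\Delta)$. Define
\[
c=-\chi(\cL)+\sum_{\ell\subset Z_1}h^0(\ell,\cL).
\]
By (a) and the Riemann--Roch theorem, $\chi(\omega_2^{n+1})=-nv$. The degree of $\cL$ is $r(n-1)$ on a line of $\Delta$, and $\Delta\cdot\ell-n-1$ on a line $\ell\subset Z_1$. Writing $|\Delta|$ for the number of lines in $\Delta$, we get
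\[
c=nv-(r(n-1)+1)|\Delta|+\sum_{\ell\subset Z_1}(\Delta\cdot\ell-n)^+ .
\]
Include each line of $Z_2$ in $\Delta$ independently with probability $\beta$. Then $X=\Delta\cdot\ell$ is binomial with parameters $q+1$ and $\beta$, and its mean is $n$. By de Moivre's identity and Stirling's bounds,
\[
\mathbb{E}(X-n)^+=n(1-\beta)\Pr(X=n)\leq\sqrt{n/(2\pi)}.
\]
This gives $\mathbb{E}c\leq b\,\theta(q,n)v$. Both $c$ and $|\Delta|$ have variance $O(v)$. So for large $v$ we can fix $\Delta$ with
\begin{equation}\label{eq:c}
c\leq(b\,\theta(q,n)+\eps)v,\qquad|\Delta|\geq(\beta-\eps)v.
\end{equation}
By (c), $(\beta-2\eps)N\leq\deg\varphi^*\Delta\leq N$.

\textit{The vector bundle.} Take a line bundle $U$ on $Y$ with
\[
\deg U=(n-1)\gamma+\deg\varphi^*\Delta-\lfloor(1-\delta)N\rfloor .
\]
Since $\gamma=N/(r-1)$, condition (\ref{eq:delta}) implies (\ref{eq:degU}) when $\eps$ is small and $v,N$ are large. Lemma~\ref{lem:bundle} gives $\cG$, and hence the sequence (\ref{eq:V}). By (\ref{eq:E}), $\deg E=\lfloor(1-\delta)N\rfloor$.

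Put $\cF=\cV(-\Delta)=\cG^\vee\otimes\omega_2^{n+1}$. On a line of $Z_2$ the summands of $\cF$ have degree at most $b+r(n+1)=q$. On a line of $Z_1$ they have degree at most $b-n-1<(r-1)^2$.

\textit{The code.} For a line $\ell\subset Z_1$ of $\Sigma$, (\ref{eq:V}) gives an exact sequence
\[
0\to H^0(\ell,\cL)^m\to H^0(\ell,\cV)\to E|_{P_\ell}.
\]
Choose a complement $W_\ell$ to $H^0(\ell,\cL)^m$ in $H^0(\ell,\cV)$, and use it for all lines of $\Sigma'$ above $\ell$. Let
\[
S=\{\sigma\in H^0(\Sigma',\cV):\ \sigma|_\ell\in W_\ell\text{ for all }\ell\subset Z_1\}.
\]
Each $\sigma\in S$ maps to a section of $E$ on $Y'$. Let $\mathbf{x}(\sigma)\in\F_q^{N'}$ be the vector of the values of this section on $P'$, and put $\mathcal{C}=\mathbf{x}(S)$. The curve $Y'$ is irreducible, so a nonzero section of $E$ has at most $(1-\delta)N'$ zeros. Thus $\mathcal{C}$ has distance at least $\delta N'$.

\textit{Local determination.} View a nonzero $\sigma\in S$ as a rational section of $\cF$, and let $\ord_\ell$ be its order along the line $\ell$. Let $s_\ell$ be the sum of its orders along the $q+1$ lines that meet $\ell$. Since $\ell^2=-2r$, the leading coefficient of $\sigma$ along $\ell$ is a nonzero section of $\cF|_\ell(2r\ord_\ell-s_\ell)$. The bounds on the summands of $\cF$ give
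\begin{align*}
2r\ord_\ell&\geq s_\ell-q &&\text{if }\ell\subset Z_2,\\
2r\ord_\ell&> s_\ell-(r-1)^2&&\text{if }\ell\subset Z_1.
\end{align*}
Suppose that all the lines meeting $\ell$ have order at least $i\geq1$. Then $s_\ell\geq i(q+1)$. The first inequality gives $\ord_\ell\geq i$ for $\ell\subset Z_2$. The second gives $\ord_\ell\geq i+1$ for $\ell\subset Z_1$, because $q+1=2r+(r-1)^2$.

If $\mathbf{x}(\sigma)$ vanishes at all points that map to a line $\ell\subset Z_1$, then $\sigma|_\ell=0$ by the choice of $W_\ell$, so $\ord_\ell\geq1$. Fix $j$ for $\cV$ as in Lemma~\ref{lem:sparse}. For any line $\ell$, let $B_\ell\subset P'$ consist of the points that map to lines at distance at most $2j$ from $\ell$ in the graph of lines and nodes. Induction on $i$ now shows that
\begin{equation}\label{eq:local}
\mathbf{x}(\sigma)|_{B_\ell}=0\quad\Longrightarrow\quad\sigma|_{j\ell}=0 .
\end{equation}
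In particular, $\sigma\mapsto\mathbf{x}(\sigma)$ is injective on $S$.

\textit{The parity-check matrix.} The pairs $((\sigma_\ell),\mathbf{x}(\sigma))$ with $\sigma\in S$ are the solutions of a system with bounded weights. It consists of (\ref{eq:glue}), the conditions $\sigma_\ell|_\ell\in W_\ell$, and the equations that express each symbol of $\mathbf{x}$ through one $\sigma_\ell$. By (\ref{eq:local}), every coordinate of $\sigma_\ell$ agrees on $S$ with a linear form in the symbols indexed by $B_\ell$. Substitute these forms into the system, and let $\mathbf{H}\mathbf{x}^T=\mathbf{0}$ be the result.

Every word of $\mathcal{C}$ satisfies the new system. Conversely, if $\mathbf{H}\mathbf{x}^T=\mathbf{0}$, the values of the forms extend $\mathbf{x}$ to a solution of the old system, so $\mathbf{x}\in\mathcal{C}$. The sets $B_\ell$ have bounded size, and each point lies in a bounded number of them. Therefore $\mathbf{H}$ has bounded row and column weights.

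\textit{The rate.} As $n\geq4$, the class $K_\Sigma-\cL$ has negative intersection with $\omega_1+\omega_2$. So $H^2(\Sigma',\cL)=0$, and $H^2(\Sigma',\cV)=0$ by (\ref{eq:V}). Hence $h^0(\Sigma',\cV)\geq\chi(\Sigma',\cV)$. Euler characteristics are multiplied by the degree $N'/N$ of the cover, and $W_\ell$ has codimension $m\,h^0(\ell,\cL)$. It follows that
\begin{align*}
\frac{\dim\mathcal{C}}{N'}&\geq\frac{\deg E-\gamma-mc}{N}\\
&\geq R_{TVZ}(q,\delta)-\frac1N-(1+5\eps)\Bigl(\theta(q,n)+\frac{\eps}{b}\Bigr),
\end{align*}
where we used (\ref{eq:c}) and the bound on $m$. Both $\eps$ and $1/N$ can be taken arbitrarily small.
\end{IEEEproof}

For fixed $\delta\in(0,1)$ and large $r$ take $n=\lceil(1-\delta)(r-1)\rceil+3$. Then $\theta(q,n)=(1-\delta)/r+O(r^{-3/2})$, which proves (\ref{eq:asym}).

\begin{remark}
The weights in Theorem~\ref{th:main} depend on $q$, on $\delta$, and on how closely the bound is approached. They have to grow with $q$. A code with row weights at most $w$ has $R\leq(1-1/w)(1-\delta)+o(1)$ \textup{\cite{GHSY}}, so (\ref{eq:asym}) requires $w=\Omega(\sqrt{q})$. There is no conflict with \textup{\cite{F}}, where the row weights are prescribed.
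\end{remark}

\section{Numerical results}
We compare the new bound with the GV and TVZ bounds. In Table~\ref{tab}:
\begin{itemize}
\item $n$ is the parameter of Theorem~\ref{th:main};
\item $R^{(L)}_{LDPC}=R_{TVZ}-\theta(q,n)$ is the new lower bound, rounded down.
\end{itemize}
Condition (\ref{eq:delta}) holds in every row.

\begin{table}[t]
\caption{Comparison to the GV and TVZ bounds}
\label{tab}
\centering
\begin{tabular}{|c|c|c||c|c|c|}
\hline
$q$ & $\delta$ & $n$ & $R_{GV}$ & $R^{(L)}_{LDPC}$ & $R_{TVZ}$\\
\hline\hline
256 & 0.64 & 8 & 0.2426 & {\bf 0.2432} & 0.2933\\ \hline
289 & 0.66 & 8 & 0.2273 & {\bf 0.2347} & 0.2775\\ \hline
361 & 0.65 & 9 & 0.2404 & {\bf 0.2570} & 0.2944\\ \hline
1024 & 0.5 & 18 & 0.4001 & {\bf 0.4434} & 0.4677\\ \hline
4096 & 0.5 & 34 & 0.4167 & {\bf 0.4740} & 0.4841\\ \hline
65536 & 0.5 & 130 & 0.4375 & {\bf 0.4939} & 0.4961\\ \hline
\end{tabular}
\end{table}

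\begin{corollary}
For every square prime power $q\geq256$ we have $R_{LDPC}(q,\delta)>R_{GV}(q,\delta)$ on an interval of values of $\delta$.
\end{corollary}
\begin{IEEEproof}
For fixed $n$ both bounds are continuous in $\delta$, and (\ref{eq:delta}) is an open condition. So one value of $\delta$ is enough. The cases $r=16$ and $r=17$ are in Table~\ref{tab}. For $r\geq19$ take $\delta=1/2$ and $n=\lceil(r-1)/2\rceil+3\leq r/2+3$. Then
\[
r\,\theta(q,n)\leq\Bigl(\frac12+\frac3r\Bigr)\Bigl(1+\frac{4}{r-8}\Bigr)+\frac{\sqrt{(r+6)/\pi}}{r-8}.
\]
The right side decreases in $r$ and is less than $1.154$ at $r=19$. Hence $R_{LDPC}(q,1/2)\geq1/2-2.21/r$. On the other hand, $R_{GV}(q,1/2)\leq1/2-0.345/\ln r$. It remains to note that $2.21/r<0.345/\ln r$ for $r\geq19$.
\end{IEEEproof}

For the squares $49\leq q<256$ we exceed the GV bound only with puncturing. For example, for $q=64$, which is considered in \cite{F}, and $\delta=1/2$, Theorem~\ref{th:punct} gives rate $0.3571$, while $R_{GV}=0.3352$.

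\section{Conclusion}
For square $q\geq256$ the GV bound is not the limit for LDPC codes with bounded row and column weights. At a fixed distance and for square $q\to\infty$, their gap to the Singleton bound is at most $2-\delta+o(1)$ times that of the TVZ bound. With puncturing they attain the TVZ bound for every square $q$. We have not shown that the TVZ bound can be approached without puncturing, and the construction says nothing about prime fields. It also gives no useful estimate of the weights and no guarantee for iterative decoding.

\end{document}
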